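# Tight Worst-Case Bounds for Doubly Stochastic Normalization of Non-Local Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for plug-and-play reconstruction call for a symmetric denoising filter with unit row sums. The DSG-NLM filter obtains one from non-local means by applying a single round of symmetric normalization and moving the remaining error to the diagonal.

In this paper, we determine how many rounds are needed, in the worst case, to make that error small at every pixel. For a search window of $n$ pixels, with $n$ large and the accuracy fixed, the answer is $\Theta((\log n)^{2/3})$, uniformly in image size and bandwidth. The same answer holds for the symmetric Sinkhorn iteration on Gaussian kernel matrices of at most $n$ points. An anchored iteration needs only $O((\log n)^{1/2})$ filter passes. We construct an image showing that this order is optimal among diagonal scalings computed from filter passes, translation-invariant pixelwise operations and global scalars. For non-local means, we determine both pass counts up to constant factors at every accuracy $\epsilon\le 1/2$.

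**Index Terms:** Plug-and-play, non-local means, doubly stochastic matrices, symmetric Sinkhorn iteration, lower bounds.

## I. Introduction

Plug-and-play (P&P) reconstruction uses a denoiser in place of an explicit prior [1]. Sreehari et al. [2] tied its convergence to the denoiser having a symmetric, doubly stochastic gradient. To give non-local means (NLM) this structure, they divide each weight by the geometric mean of two row sums and then adjust the diagonal. They present the resulting filter, DSG-NLM, as a simpler alternative to the iterative symmetrization of Milanfar [3]. The journal version [4] also tapers the window and divides all weights by the largest row sum; see [5]. The same normalization is now used in trained denoisers [6].

The diagonal adjustment is harmless when the row sums already nearly agree. Otherwise it can produce negative eigenvalues or let noise through unfiltered. Since [4] divides by the largest row sum, one badly normalized pixel affects the entire image. This leads us to ask how much iteration is needed before *all* row sums agree.

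Repeating the normalization of [2] gives the symmetric Sinkhorn iteration. Knight et al. [7] established its asymptotic linear convergence. Wormell and Reich [8] proved a fast rate for a variant on positive definite kernels, provided that it starts near the solution. Kessler et al. [9] observe that five to ten rounds suffice in practice. However, these results do not determine the length of the initial transient. Recent sharp analyses of Sinkhorn's algorithm [10], [11] concern the alternating iteration on general matrices.

A uniform estimate does follow from the theory of non-expansive maps. After $T$ rounds, the theorem of Cominetti et al. [12] gives an error of $O(\log n/\sqrt T)$. Halpern's anchored iteration [13], [14] gives $O(\log n/T)$. Fixed accuracy is therefore guaranteed after $O(\log^2 n)$ and $O(\log n)$ passes, respectively.

In this paper, we show that the Gaussian structure of the kernel gains a full factor of $T$ in each case. Repeated normalization has error $O(\log n/T^{3/2})$, and a suitably started anchored iteration has error $O(\log n/T^2)$. We then construct images showing that both bounds are sharp for $T$ up to order $\log n/\log\log n$. The second lower bound applies to every translation-invariant local rule for choosing a diagonal scaling. We also give upper and lower bounds for all larger $T$, which together determine the number of passes at every accuracy.

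Our constructions draw on two earlier ideas. The shift operator is a standard slow example for averaged iterations [12]. Clusters of geometrically increasing size underlie the locality lower bounds of Kuhn et al. [15]. Here such clusters make a Gaussian kernel act as a shift, and the upper bound shows that this costs as many pixels as the construction uses, up to a constant in the exponent.

## II. Normalization Framework

Let $S\subset\mathbb Z^d$ be a finite set of pixels. Let $g:\mathbb Z^d\to\mathbb R$ be the guide image from which the weights are computed, with values outside $S$ serving as padding. Let $P_s$ be the patch of odd side $N_p$ centered at $s$. Measuring gray levels in units of the bandwidth, the NLM kernel is
$$K_{s,r}=\omega(s-r)\exp\{-\|P_s-P_r\|_2^2\},\qquad s,r\in S .$$
The window $\omega$ is either the box of [2] or the tent of [4]:
$$\omega(j)=\mathbf 1\{\|j\|_\infty\le N_s\}\qquad\text{or}\qquad \omega(j)=\prod_{i=1}^d\Big(1-\frac{|j_i|}{N_s+1}\Big)_+ .$$
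We write $n=(2N_s+1)^d$ and $L=\log n$. Products, quotients and functions of vectors are taken entrywise.

A *scaling* is a positive vector $x$. Its weights, row sums and *imbalance* are
$$W(x)=\operatorname{diag}(x)K\operatorname{diag}(x),\qquad \rho=W(x)\mathbf 1,\qquad \Delta(x)=\log\frac{\max_s\rho_s}{\min_s\rho_s}.$$
The diagonal adjustment produces the filter
$$\hat W=W(x)+I-\operatorname{diag}(\rho).\tag{1}$$
In the *rescaled* version, $x$ is first multiplied by a constant so that $\max_s\rho_s=1$. The largest weight added to the diagonal is then exactly $1-e^{-\Delta(x)}$.

*Repeated normalization* is the iteration
$$x^0=\mathbf 1,\qquad x^{t+1}=\sqrt{x^t/(Kx^t)} .\tag{2}$$
DSG-NLM uses $x^1$. Each round costs one *pass*, meaning one multiplication by $K$. Algorithm 1 has the same cost per step, but replaces the middle third of the rounds by Halpern steps.

> **Algorithm 1: Anchored normalization with $T$ passes**
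>
> 1. Set $k\leftarrow\lfloor T/3\rfloor$ and $x\leftarrow\mathbf 1$.
> 2. Repeat $k$ times: $x\leftarrow\sqrt{x/(Kx)}$. Then set $\bar x\leftarrow x$.
> 3. For $j=1,\dots,k$: $x\leftarrow\big(\bar x^2/(Kx)^j\big)^{1/(j+2)}$.
> 4. Repeat $T-2k$ times: $x\leftarrow\sqrt{x/(Kx)}$.

To compare with other methods, call pixels $s,s'$ *$T$-equivalent* if, for all $\|j\|_\infty\le TN_s+N_p$,
$$g_{s+j}=g_{s'+j}\qquad\text{and}\qquad s+j\in S\iff s'+j\in S .$$
A vector is *$T$-local* if it takes equal values at $T$-equivalent pixels.

Constant vectors and the guide are $0$-local, and a pass maps $t$-local vectors to $(t+1)$-local vectors. Applying the same function at every pixel preserves locality, even if that function is chosen after inspecting the whole image. The definition therefore covers $T$ passes of Sinkhorn, momentum, Anderson or Newton–Krylov methods started from constants, including their inner products and line searches. It excludes rules that use absolute coordinates or independent random numbers at each pixel.

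## III. Convergence of the Normalization

The upper bounds use only three properties of the kernel.

**Theorem III.1.** *Let $n\ge3$, $L=\log n$, $d\ge0$ and $\Gamma\ge1$. Suppose that a symmetric matrix $K$ has these properties:*

1. *Its entries lie in $[0,1]$ and its diagonal entries equal $1$.*
2. *For every $k\ge1$, each row of $K^k$ has at most $nk^d$ nonzero entries.*
3. *For all nonnegative vectors $a,b$, we have $a^\top Kb\le\Gamma\sqrt{(a^\top Ka)(b^\top Kb)}$.*

*Then there is a scaling $x^*$ with unit row sums, and there are $c,C>0$ depending only on $d$ and $\Gamma$, such that for every $T\ge1$:*

1. $\|\log x^T-\log x^*\|_\infty\le C(1+L/T)$.
2. $\Delta(x^T)\le CLT^{-3/2}\exp\{-cTn^{-12/T}\}$.
3. *The output of Algorithm 1 satisfies* $\Delta(x)\le CLT^{-2}\exp\{-cTn^{-12/T}\}$.

The proof is in Appendix A. Result 1 is the step that goes beyond non-expansiveness. Informally, an error of size $\theta$ can persist only if it is fed by a set of pixels that grows by a factor $e^{c\theta}$ for each earlier round. Only $nT^d$ pixels are within reach, which limits $\theta$ to order $1+L/T$.

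Every positive semidefinite matrix of order at most $n$ that satisfies condition 1 also satisfies the others, with $d=0$ and $\Gamma=1$. This includes Gaussian kernel matrices in any dimension and at any bandwidth. The box window can destroy positive semidefiniteness, but condition 3 survives.

**Lemma III.2.** *Every NLM kernel satisfies conditions 1–3, with $\Gamma=1$ for the tent and $\Gamma=3^d$ for the box.*

*Proof:* Condition 1 is immediate, and condition 2 follows from $(2kN_s+1)^d\le nk^d$.

The unwindowed Gaussian matrix $G$ is positive semidefinite. The tent is a normalized autocorrelation, so the Schur product theorem settles that case.

For the box, partition $\mathbb Z^d$ into cubes $Q$ with $N_s+1$ pixels per side. Then $K=G$ within each cube, $K\le G$ entrywise, and each cube interacts with at most $3^d$ cubes. Summing over interacting pairs gives
$$a^\top Kb\le\sum_{Q\sim Q'}\sqrt{(a_Q^\top Ga_Q)(b_{Q'}^\top Gb_{Q'})}\le3^d\sqrt{(a^\top Ka)(b^\top Kb)} .\qquad\blacksquare$$

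Condition 3 cannot be omitted. Let $K$ be the identity plus the adjacency matrix of the complete bipartite graph with parts of sizes $m$ and $2m$. Let $\tau$ be the scale of the larger part divided by that of the smaller. While $1\le\tau\le m/3$, the ratio of row sums is $(2m+1/\tau)/(m+\tau)\in[3/2,2]$, and a round increases $\tau$ by a factor of at most $\sqrt2$. The imbalance therefore stays at least $\log(3/2)$ for order $\log m$ rounds.

## IV. An Image on Which Repeated Normalization Is Slow

From now on, in statements about NLM, we fix $d\ge1$, $N_p$ and either window. Constants $c,C>0$ depend only on $d$ and may change from line to line. We assume $n\ge n_0(d,N_p)$.

**Theorem IV.1.** *Let $1\le T\le cL/\log L$. There is a guide image, zero except at no more than $\sqrt{N_s}$ pixels, such that for every $S$ containing those pixels:*

1. $\Delta(x^T)\ge cLT^{-3/2}$.
2. *If $T\ge2$, two pixels with identical patches have row sums at least $\exp\{cLT^{-3/2}\}$.*

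*Result 1 also holds for a Gaussian matrix $\exp\{-(h_i-h_j)^2\}$ formed from at most $n$ real numbers.*

All our examples consist of *dots* on a zero background. The dots lie on the first coordinate axis, at least $N_p$ apart. Dot $s$ has gray level $B+h_s$, where $h_s\ge0$ is its *height* and $B$ is large. The weight between two dots is $\omega(s-r)e^{-(h_s-h_r)^2}$. The weight between a dot and any other pixel is at most $e^{-B^2}$, because the centers of their patches differ by at least $B$.

Consequently, if $\max x\le n^2\min x$, the background contributes at most $n^3e^{-B^2}x_s$ to $(Kx)_s$ at a dot $s$. We always take $B$ large enough that $n^3e^{-B^2}\le N_p/\sqrt{N_s}$.

A *cluster* $\mathcal C_k$ is a run of $m_k$ dots of equal height at spacing $N_p$. Write $X_k=\sum_{s\in\mathcal C_k}x_s$. In each construction the window is nearly constant between any two clusters. For scalings with $\max x\le n^2\min x$, this gives
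$$e^{-\eta}\le\frac{(Kx)_s}{\sum_j\bar K_{k,j}X_j}\le e^{\eta}\quad(s\in\mathcal C_k),\qquad \eta=\frac{5N_p}{\sqrt{N_s}},\tag{3}$$
with a cluster kernel $\bar K$ that we specify.

For Theorem IV.1, set
$$M=2T+3,\qquad a=\frac{\log N_s}{8(M+2)},\qquad \zeta=-e^{\mathrm i/\sqrt T},\qquad \beta=\frac{1-\zeta}2 .$$
Choose $Z\in\mathbb C$ with $|Z|=a/16$ so that
$$F=Z\zeta(1+\zeta)(2+\zeta)\beta^T$$
is real and positive. Place clusters $\mathcal C_0,\dots,\mathcal C_M$ consecutively, with heights $k\sqrt a$ and sizes
$$m_k=\big\lceil e^{4a(k+1)+\mu_k}\big\rceil,\qquad \mu_k=\operatorname{Re}[Z(1+\zeta)\zeta^k].\tag{4}$$

The restriction on $T$ ensures that $a\ge4\log L$. There are then at most $e^{4a(M+2)}=\sqrt{N_s}$ dots. All window weights between them are at least $1-N_p/\sqrt{N_s}$, so (3) holds with $\bar K_{k,j}=e^{-a(k-j)^2}$.

After the first round, almost all the weight in each row of cluster $k$ falls on cluster $k+1$, except near the end of the chain. Each round then multiplies the nearly alternating ripple in (4) by $\beta$, whose modulus is close to one. Appendix B makes this precise.

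## V. An Image on Which Every Local Method Is Slow

The next example limits all local methods at once.

**Theorem V.1.** *For every $T\ge1$, there are a pixel set and a guide image with three gray levels on which every $T$-local scaling satisfies*
$$\Delta(x)\ge cLT^{-2}\exp\{-CTn^{-c/T}\}.$$

Let $M=2T+2$ and $\ell=\lfloor2N_s/3\rfloor$. A *chain* has its $k$th cluster starting at position $k\ell$, and each cluster has at most $\sqrt{N_s}$ dots. Only adjacent clusters lie within each other's windows.

The window weight at distance $\ell$ is some $\omega_0\ge1/3$. Given $\kappa\le1/4$, let the heights alternate between $0$ and $h$, where $\omega_0e^{-h^2}=\kappa$. Window weights between adjacent clusters differ from $\omega_0$ by at most $N_p/\sqrt{N_s}$. Hence (3) holds with $\bar K_{k,k}=1$, $\bar K_{k,k\pm1}=\kappa$ and all other entries zero.

The image contains two chains, far from each other and from the boundary of a large box $S$. They are identical except for cluster $M$. With $q=\lfloor N_s^{1/(24M)}\rfloor$, we choose them as follows.

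- If $q\ge16$, take $\kappa=q^{-3}$ and $m_k=q^{12k}$ for $k<M$. Cluster $M$ has size $q^8m_{M-1}$ in the first chain and $q^{10}m_{M-1}$ in the second.
- If $q<16$, take $\kappa=1/4$ and single-dot clusters. Cluster $M$ is present only in the second chain.

Since $M\ell-N_p\sqrt{N_s}>TN_s+N_p$, corresponding dots of the two initial clusters are $T$-equivalent. Using primes for the second chain, every $T$-local scaling therefore has
$$X_0=X_0'.\tag{5}$$
Appendix C shows that nearly equal row sums would carry this agreement to the far ends of the chains, where it is impossible.

## VI. Results

We now combine the bounds and describe their effect on the filter.

### A. Number of Passes

Let $T_{\rm rep}(n,\epsilon)$ be the least $T\ge1$ such that $\Delta(x^T)\le\epsilon$ for every pixel set and guide image. Let $T_{\rm opt}(n,\epsilon)$ be the least $T\ge1$ such that every pixel set and guide image admit a $T$-local scaling with $\Delta\le\epsilon$.

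**Corollary VI.1.** *Let $n\ge n_0$ and $0<\epsilon\le1/2$, and put*
$$H=\frac{\log(n/\epsilon)}{\log\big(2+\log n/\log(1/\epsilon)\big)} .$$
*Up to factors depending only on $d$,*
$$T_{\rm rep}\asymp\min\Big\{\Big(\frac{\log n}\epsilon\Big)^{2/3},H\Big\},\qquad T_{\rm opt}\asymp\min\Big\{\Big(\frac{\log n}\epsilon\Big)^{1/2},H\Big\}.$$
*Algorithm 1 attains the order of $T_{\rm opt}$.*

The calculation is in Appendix D. Table I lists four cases.

**Table I. Order of the worst-case number of passes, with $L=\log n$**

| Accuracy $\epsilon$ | Repeated normalization | Best local method |
|---|---|---|
| fixed | $L^{2/3}$ | $L^{1/2}$ |
| $L^{-1/2}$ | $L/\log L$ | $L^{3/4}$ |
| $L^{-1}$ | $L/\log L$ | $L/\log L$ |
| at most $1/n$ | $\log(1/\epsilon)$ | $\log(1/\epsilon)$ |

Theorems III.1 and IV.1 likewise give $\Theta((\log n)^{2/3})$ rounds of (2), at fixed accuracy, for Gaussian kernel matrices of at most $n$ points.

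### B. Denoising and Sparse Interpolation

Stopping too early damages both versions of the filter.

**Corollary VI.2.** *Let $2\le T\le cL/\log L$ and $\alpha=\exp\{cLT^{-3/2}\}$. Form (1) from $x^T$, using the guide of Theorem IV.1, and hold the weights fixed.*

1. *The rescaled filter retains at least a fraction $(1-1/\alpha)^2$ of the power of white noise, averaged over $S$, however large $S$ is.*
2. *With the box window and no rescaling, there is a noiseless sparse interpolation problem on which the P&P multiplier after $k$ iterations has norm at least a positive constant times $\alpha^k$.*

*Proof:* We have $\|W(x^T)\|_2=1$ (see Appendix A), so the mean row sum is at most $1$. The largest is at least $\alpha$. After rescaling, the mean diagonal entry of $\hat W$ is therefore at least $1-1/\alpha$. This gives $\|\hat W\|_F^2/|S|\ge(1-1/\alpha)^2$.

For result 2, let $S$ be a cube of side $N_s$ containing the dots. Two dots $s,r\in\mathcal C_0$ then have identical rows in $K$, and hence equal scales. Thus $e_s-e_r$ is an eigenvector of the symmetric matrix $I-\hat W$, with eigenvalue $\rho_s$. Appendix B shows that $\rho_s\ge\alpha$.

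Sample both pixels, with measurements $y_s>y_r\ge0$. The inversion step of [2] sets $\hat x_s=y_s$ and $\hat x_r=y_r$. The multiplier starts at zero and is updated by $u\leftarrow(I-\hat W)(\hat x+u)$. Therefore
$$u_s-u_r\leftarrow\rho_s\,(u_s-u_r+y_s-y_r).\qquad\blacksquare$$

The same divergence argument applies at $T=1$. Take two dots of height $0$ and three of height $\sqrt{\log2}$. As $B\to\infty$, the row sums of the latter tend to $3/4+1/\sqrt{14}>1$.

## VII. Conclusions

The single normalization in DSG-NLM cannot be replaced by a fixed number of local passes that balances every image at every window size. At fixed accuracy, repeating it takes order $(\log n)^{2/3}$ rounds in the worst case. Anchoring reduces this to order $(\log n)^{1/2}$, which is optimal among local scalings.

The lower bounds are asymptotic, and our constants require windows much larger than those used in practice. They concern weights of the form $x_sK_{s,r}x_r$ and do not cover edgewise rules such as the Metropolis normalization in [6]. The upper bounds hold for every image and bandwidth, and their slow growth is consistent with the small iteration counts reported in [9].

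## Appendix A: Proof of the Convergence Theorem

Put $z=\log x$ and $\Phi(z)=-\log(Ke^z)$. The Jacobian of $\Phi$ is minus a row-stochastic matrix, so $\Phi$ is non-expansive in the maximum norm. Iteration (2) becomes $z^{t+1}=(z^t+\Phi(z^t))/2$. Its residual is $f=z-\Phi(z)=\log\rho$, and $\Delta\le2\|f\|_\infty$.

The function $\frac12x^\top Kx-\sum_s\log x_s$ is at least $\sum_s(x_s^2/2-\log x_s)$. It therefore has a positive minimizer $x^*$, and stationarity says that $W(x^*)$ has unit row sums. Thus $z^*=\log x^*$ is a fixed point of $\Phi$.

The inequalities $x_s\le(Kx)_s\le n\max x$ show that $x^*$ and, inductively, all $x^t$ have entries in $[1/n,1]$. Hence $\|z^t-z^*\|_\infty\le L$. For $t\ge1$, the matrix $W(x^t)$ is symmetric and similar to the row normalization of $W(x^{t-1})$, so
$$\|W(x^t)\|_2=1.\tag{6}$$

Condition 3 is preserved by diagonal scaling, and the norm of a nonnegative matrix is attained on nonnegative vectors. For $W=W(x)$ and any nonnegative diagonal $Y$, it follows that
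$$\|WY\|_2=\|YW\|_2\le\Gamma\sqrt{\|W\|_2\,\|YWY\|_2}.\tag{7}$$

We use two known estimates.

**Theorem A.1.** *Let $\Phi$ be non-expansive on a normed space, and let $z^0$ be within distance $D$ of a fixed point.*

1. *([12, eq. (13)].) If $z^j=(z^{j-1}+\Phi(z^{j-1}))/2$, then $\|z^k-\Phi(z^k)\|\le4D/\sqrt{\pi k}$.*
2. *(Following [14].) If $z^j=(2z^0+j\Phi(z^{j-1}))/(j+2)$, then $\|z^k-\Phi(z^k)\|\le8D/(k+3)$.*

We check the second estimate for our indexing. All iterates and their images lie within $D$ of the fixed point, and
$$z^{j+1}-z^j=\frac{j+1}{j+3}\big(\Phi(z^j)-\Phi(z^{j-1})\big)+\frac{2(\Phi(z^{j-1})-z^0)}{(j+2)(j+3)} .$$
Starting from $\|z^1-z^0\|\le2D/3$, induction gives $\|z^{k+1}-z^k\|\le4D/(k+3)$. Also $\|z^{k+1}-\Phi(z^k)\|\le4D/(k+3)$, and the estimate follows.

The next lemma is result 1 of the theorem.

**Lemma A.2.** *For $t\ge1$, iteration (2) satisfies $\|z^t-z^*\|_\infty\le C(1+L/t)$.*

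*Proof:* Let $W=W(x^*)$, which is doubly stochastic, and let $v^t=z^t-z^*$. Then
$$v^{t+1}=\tfrac12v^t-\tfrac12\log(We^{v^t}).$$
For $\theta>\log\Gamma$, define the excesses $v_\pm^t=\max\{\pm v^t-\theta,0\}$. Jensen's inequality gives
$$v_+^{t+1}\le\tfrac12v_+^t+\tfrac12Wv_-^t .$$

For the other sign, define
$$(Q_t)_{s,r}=\frac{W_{s,r}\,e^{v^t_{+,r}}\,\mathbf 1\{v^t_{+,r}>0\}}{(We^{v_+^t})_s}.$$
Each component of $p\mapsto\log(We^p)$ is convex and vanishes at zero. Its value at $p$ is therefore at most the inner product of $p$ with its gradient at $p$. Hence
$$v_-^{t+1}\le\tfrac12v_-^t+\tfrac12\log(We^{v_+^t})\le\tfrac12v_-^t+\tfrac12Q_tv_+^t .$$

The row sums of $Q_t$ are at most $1$. Its denominator is at least $1$, so $Q_t\le e^{-\theta}WY$ entrywise, where $Y=\operatorname{diag}(e^{v^t})$. Since $YWY=W(x^t)$, equations (6) and (7) yield
$$\|Q_t\|_2\le\Gamma e^{-\theta}\qquad(t\ge1).$$

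Now iterate
$$\begin{pmatrix}v_+^{t+1}\\v_-^{t+1}\end{pmatrix}\le\frac12\left[I+\begin{pmatrix}0&W\\Q_t&0\end{pmatrix}\right]\begin{pmatrix}v_+^t\\v_-^t\end{pmatrix}$$
for $t=1,\dots,k$, where $k\ge8$. Expand the product as an average of $2^k$ terms, each with row sums at most $1$. By Hoeffding's inequality, at most a fraction $e^{-k/8}$ of the terms have fewer than $k/4$ non-identity factors.

In any other term, with $j\ge k/4$ non-identity factors, each nonzero block alternates between $W$ and matrices $Q_t$. It contains at least $\lfloor j/2\rfloor\ge k/12$ of the latter. Each row thus has Euclidean norm at most $(\Gamma e^{-\theta})^{k/12}$, and it has at most $nk^d$ nonzero entries. The initial excesses are at most $L$, so Cauchy–Schwarz gives
$$\|v^{k+1}\|_\infty\le\theta+L\Big[e^{-k/8}+\sqrt{nk^d}\,(\Gamma e^{-\theta})^{k/12}\Big].$$

Take $\theta=\log\Gamma+6L/k+6d+12$. The bracket is then at most $2e^{-k/8}\le16/k$. This proves the lemma for $t\ge9$, and the bound $L$ covers smaller $t$. $\blacksquare$

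A second expansion supplies the exponential factor.

**Lemma A.3.** *From any starting scaling, normalization never increases $\|f\|_\infty$. If $\|f^0\|_\infty\le1$, then after $k\ge1$ rounds*
$$\|f^k\|_\infty\le2\|f^0\|_\infty\exp\{-ckn^{-4/k}\}.$$

*Proof:* Consider one round, with weights $W$, residual $f$ and row-normalized weights $P$. The next residual is
$$f^{\rm new}=\tfrac12f+\log(Pe^{-f/2})=\tfrac12(f-Qf),\qquad Q_{s,r}=\int_0^1\frac{P_{s,r}e^{-\tau f_r/2}}{(Pe^{-\tau f/2})_s}\,d\tau .$$
The matrix $Q$ is stochastic, which proves the first claim. If $\|f\|_\infty\le1$, then $\|W\|_2\le e$ and $e^{-2}W\le Q\le e^2W$ entrywise.

Divide the indices into the classes $f\ge0$ and $f<0$. Write $Q=Q^{=}+Q^{\ne}$ for its parts within and between classes. Given $0<\delta\le1/3$, call $s$ *alternating* if $(Q^{=}\mathbf 1)_s<\delta$. Let $Y_+$ and $Y_-$ be the diagonal indicators of the alternating indices in the two classes.

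The symmetric matrices $Y_\pm WY_\pm$ have row sums, and hence norms, at most $e^2\delta$. By (7), the matrix $V=\frac12(Y_++Y_-)Q$ satisfies
$$\|V\|_2\le e^{7/2}\Gamma\sqrt\delta\le35\Gamma\sqrt\delta .$$

At an alternating index we use $|f_s^{\rm new}|\le\frac12|f_s|+(V|f|)_s$. At any other index we use the cancellation between terms of opposite sign:
$$|f_s^{\rm new}|\le\tfrac12\max\big\{|f_s|+(Q^{\ne}|f|)_s,\ (Q^{=}|f|)_s\big\}.$$
Selecting the larger expression in each such row gives $|f^{\rm new}|\le(U+V)|f|$, where $0\le U\le(I+Q)/2$. In particular, $\|U\|_2\le11$. The row sums of $U$ are $1/2$ at alternating indices and at most $1-\delta/2$ elsewhere. Therefore $U+(1-\delta)V$ has all row sums at most $1-\delta/2$.

Expand the product of the $k$ matrices $U_t+V_t$. The terms with at most $k/4$ factors $V_t$ have total row sum at most
$$(1-\delta)^{-k/4}(1-\delta/2)^k\le e^{-\delta k/8}.$$
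If $35\Gamma\sqrt\delta\le1$, the remaining terms have total row sum at most
$$\sqrt{nk^d}\;22^k\,(35\Gamma\sqrt\delta)^{k/4}.$$
Choose $\delta=c_0n^{-4/k}$, with $c_0=c_0(d,\Gamma)$ small. The last expression is then at most $e^{-k}$, and the lemma follows. $\blacksquare$

*Proof of results 2 and 3:* For $T<3$, use $\|f\|_\infty\le L$. Otherwise let $k=\lfloor T/3\rfloor\ge T/5$. Put $p=3/2$ for repeated normalization and $p=2$ for Algorithm 1.

Apply Lemma A.2 to the first $k$ passes and Theorem A.1 to the next $k$. At that point
$$\|f\|_\infty\le C(1+L/T)\,T^{1-p}.\tag{8}$$
If the right side is at most $1$, Lemma A.3 applies to the remaining $T-2k\ge T/3$ rounds. It multiplies the bound by $2\exp\{-cTn^{-12/T}\}$.

If the right side exceeds $1$, then $T\le CL^{2/3}$, so $Tn^{-12/T}$ is bounded by a constant. The residual does not increase in the remaining rounds, so the same exponential factor may be inserted after enlarging $C$.

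Finally, $1+L/T\le2L/T$ when $T\le L$. When $T>L$, we have $n^{-12/T}\ge e^{-12}$, and the extra factor $T/L\le T$ is absorbed by halving $c$ and enlarging $C$. $\blacksquare$

## Appendix B: Proof of Theorem IV.1

We write down an approximate trajectory and show that (2) follows it. For $t\ge1$, define
$$w_k^t=\operatorname{Re}\big[Z\zeta^k\big(1+\zeta(2+\zeta)\beta^t\big)\big]-\tfrac{3a}2\mathbf 1\{t=1\},$$
$$\bar z_k^t=-2a(k+1)-\tfrac a2+w_k^t-\mu_k .$$
Direct substitution gives
$$w_k^1=\mu_k-\tfrac12\mu_{k+2}-\tfrac{3a}2,\qquad w_k^{t+1}=\tfrac12\big(w_k^t-w_{k+1}^t+\mu_k\big).\tag{9}$$
Since $|Z|=a/16$, we also have
$$|\mu_k|\le a/8,\qquad |w_j^t-w_k^t|\le a/2,\qquad w_k^t\ge-7a/4.\tag{10}$$

Rounding in (4) changes $\log m_k$ by at most $e^{-3a}$. Put $\xi=\eta+4e^{-a/2}$. For large $n$,
$$\eta+e^{-3a}+\sum_{i\ne0}e^{-a|i|/2}\le\xi\le5L^{-2}.\tag{11}$$
We claim that, for $1\le t\le T+1$,
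$$|z_s^t-\bar z_k^t|\le t\xi\qquad(s\in\mathcal C_k,\ k\le M-2t).\tag{12}$$
Equation (3) applies throughout, because $x^t$ has entries in $[1/n,1]$.

*First round.* Before rounding, the logarithm of $m_je^{-a(j-k)^2}$ is
$$4a(k+2)+\mu_j-a(j-k-2)^2 .$$
By (10), the term $j=k+2+i$ is at most $e^{-a|i|/2}$ times the term $j=k+2$. Thus $\log(K\mathbf 1)_s$ is within $\xi$ of $4a(k+2)+\mu_{k+2}$. Since $z^1=-\frac12\log K\mathbf 1$, equation (9) gives (12) for $t=1$.

*Later rounds.* Assume (12) at time $t$, and let $s\in\mathcal C_k$ with $k\le M-2t-2$. Define $\hat w_j$ from the cluster sums of $x^t$ by
$$\log X_j=2a(j+1)-\tfrac a2+\hat w_j .$$
Then
$$\log\big(X_je^{-a(j-k)^2}\big)=2a(k+1)+\tfrac a2+\hat w_j-a(j-k-1)^2 .$$

For $j\le k+2$, the induction hypothesis gives $|\hat w_j-w_j^t|\le t\xi+e^{-3a}$. For $j\ge k+3$, test (6) on the indicator of $\mathcal C_j$. This gives $e^{-\eta}X_j^2\le m_j$, and hence $\hat w_j\le3a/4$.

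In both cases, writing $i=j-k-1$ and using (10),
$$\hat w_j-ai^2\le w_{k+1}^t+t\xi+e^{-3a}-a|i|/2 .$$
In the second case this uses $i^2-i/2\ge5/2$ for $i\ge2$. Sum these estimates for an upper bound, and keep only $j=k+1$ for a lower bound. By (3) and (11),
$$\big|\log(Kx^t)_s-2a(k+1)-\tfrac a2-w_{k+1}^t\big|\le(t+1)\xi .$$
Now $z^{t+1}=(z^t-\log Kx^t)/2$ and (9) prove (12) at time $t+1$.

*Row sums.* We have $f^T=2(z^T-z^{T+1})$ and $M-2(T+1)=1$. For $s\in\mathcal C_k$ with $k\in\{0,1\}$, it follows that
$$\big|f_s^T-F\operatorname{Re}\zeta^k+3a\mathbf 1\{T=1\}\big|\le6T\xi .$$
Moreover, $|1+\zeta|\ge0.95/\sqrt T$, $|2+\zeta|\ge1$ and $|\beta|^T\ge(1-\frac1{8T})^T\ge7/8$. Therefore
$$F\ge\frac a{20\sqrt T}\ge cLT^{-3/2}.$$

Since $T\le L$, equation (11) gives $12T\xi\le F/2$ for large $n$. As $\operatorname{Re}\zeta<0$, the residuals on $\mathcal C_0$ and $\mathcal C_1$ differ by at least $F/2$. This proves result 1. If $T\ge2$, every dot in $\mathcal C_0$ has residual at least $F/2$, and $m_0\ge2$. This proves result 2.

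For the Gaussian matrix, keep only the dots, omit the window, and use $n$ in place of $N_s$ in the definition of $a$. The same argument applies with $\eta=0$. $\blacksquare$

## Appendix C: Proof of Theorem V.1

Let $x$ be $T$-local. We may assume $\Delta\le L$, since otherwise the bound is immediate. Multiply $x$ by a constant so that $|\log\rho_s|\le\Delta/2$ for all $s$. Then $e^{-3\Delta/4}/n\le x_s\le e^{\Delta/4}$, so (3) applies.

### A. The case $q\ge16$

Put $\varepsilon=\Delta/2+\eta$. We will show that
$$\varepsilon\ge\frac{\log q}{12M}\,e^{-4M/q}.\tag{13}$$
We may assume $\varepsilon M\le(\log q)/12$. Since $M\ge4$, this gives $e^\varepsilon\le q^{1/48}$.

In either chain, define
$$y_k=\frac{X_k}{\sqrt{m_k}},\qquad \phi_k=\frac{\kappa X_kX_{k+1}}{m_k},\qquad b_k=\frac{m_{k-1}}{m_k}\le q^{-8},$$
with $b_0=\phi_{-1}=\phi_M=0$. Averaging the row sums over $\mathcal C_k$ and using (3) gives
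$$R_k:=y_k^2+\phi_k+b_k\phi_{k-1}\in[e^{-\varepsilon},e^\varepsilon].\tag{14}$$
For $k\le M-2$, we have $\phi_k=q^3y_ky_{k+1}$. In chain $i\in\{1,2\}$, we have $\phi_{M-1}=q^iy_{M-1}y_M$.

*Step 1: the forward term $\phi_k$ dominates.* Equation (14) gives $e^{-\varepsilon}/2\le y_M^2\le e^\varepsilon$, and so
$$y_{M-1}\le\sqrt2\,e^{3\varepsilon/2}q^{-i}.\tag{15}$$
Set $\tilde y_M=q^{i-3}y_M\le e^{\varepsilon/2}/q$, and set $\tilde y_k=y_k$ for $k<M$.

Suppose that $k\le M-2$ and $y_k>1/q$. Then $y_{k+1}\le e^\varepsilon q^{-2}$, and (14) gives
$$\phi_k\le e^\varepsilon(1-e^{-\varepsilon}q^{-2}),\qquad \phi_{k+1}\ge e^{-\varepsilon}(1-2e^{3\varepsilon}q^{-4}).$$
Since $2e^{4\varepsilon}\le q^2$, we obtain $y_k/\tilde y_{k+2}=\phi_k/\phi_{k+1}\le e^{2\varepsilon}$.

Thus $y_k\le\max\{1/q,\,e^{2\varepsilon}\tilde y_{k+2}\}$ for every $k\le M-2$. Backward induction gives $y_k\le\sqrt2\,e^{\varepsilon(M+3/2)}/q$ for all $k<M$. For these $k$,
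$$\tau_k:=\frac{y_k^2+b_k\phi_{k-1}}{R_k}\le2q^{-7/4}+q^{-7}\le\frac1q,\qquad \phi_k=R_k(1-\tau_k).\tag{16}$$

*Step 2: the ends disagree.* In the first chain, (16) gives $y_{M-1}\ge\frac{15}{16}e^{-3\varepsilon/2}/q$. Applying (15) to the second chain yields
$$\frac{y_{M-1}}{y'_{M-1}}\ge\frac{15}{16\sqrt2}\,q^{15/16}\ge\sqrt q .\tag{17}$$

*Step 3: agreement propagates from the start.* Let $\gamma_k=\sum_{j=0}^{k-1}|\log(\phi_j/\phi_j')|$. By (5), $y_0=y_0'$. The relation $\phi_j=q^3y_jy_{j+1}$ then gives $|\log(y_k/y_k')|\le\gamma_k$ for $k\le M-1$.

For $k\le M-2$, the coefficients $b_k$ agree in the two chains, so
$$|\log(\tau_k/\tau_k')|\le2\gamma_k+2\varepsilon .$$
On $0<\tau\le1/q$, the derivative of $\log(1-\tau)$ with respect to $\log\tau$ has magnitude at most $2/q$. By (16),
$$\gamma_{k+1}-\gamma_k\le2\varepsilon+\frac2q(2\gamma_k+2\varepsilon)\le3\varepsilon+\frac4q\gamma_k .$$
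Hence $\gamma_{M-1}\le3\varepsilon Me^{4M/q}$. By (17), $\gamma_{M-1}\ge\frac12\log q$, and (13) follows.

Since $q\ge16$, we have $M\le(\log N_s)/66$. The right side of (13) is therefore at least $N_s^{-1/264}/\log N_s$, which exceeds $2\eta$ for large $n$. It follows that (13) also holds with $\Delta$ in place of $\varepsilon$. Substituting $M\le4T$ and $q\ge N_s^{1/(48M)}\ge n^{c/T}$ proves the theorem in this case.

### B. The case $q<16$

Here $T\ge cL$, so $L/T^2\le1$ for large $n$, and $n^{-c/T}$ is bounded below. It suffices to prove $\Delta\ge e^{-CT}$.

The clusters are single dots, so their mutual weights are exact. Choose $B$ so that also $n^3e^{-B^2}\le40^{-M}/4$, and put $\varepsilon=\Delta/2+40^{-M}/4$. At each dot,
$$R_k:=X_k\big(X_k+\tfrac14X_{k-1}+\tfrac14X_{k+1}\big)\in[e^{-\varepsilon},e^\varepsilon],$$
where absent dots have value zero.

Suppose that $\varepsilon\le0.1$. Every dot present then has $X_k\le1.06$, and consequently $X_k\ge1/2$. For $k<M$, both chains satisfy
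$$X_{k+1}=4(R_k/X_k-X_k)-X_{k-1}.$$
The differences $D_k=|X_k-X_k'|$ therefore obey
$$D_{k+1}\le17\varepsilon+22D_k+D_{k-1},\qquad D_{-1}=D_0=0 .$$
Thus $D_M\le40^M\varepsilon$. But $X_M=0$ and $X_M'\ge1/2$, so $\varepsilon\ge40^{-M}/2$. This inequality also holds when $\varepsilon>0.1$. Hence $\Delta\ge40^{-M}/2$. $\blacksquare$

## Appendix D: Proof of Corollary VI.1

Let $E_{3/2}(T)$ be the worst-case imbalance of $x^T$, and let $E_2(T)$ be the worst-case infimum of the imbalance over $T$-local scalings. For $p\in\{3/2,2\}$ and all $T\ge1$,
$$cLT^{-p}e^{-CTn^{-c/T}}\le E_p(T)\le CLT^{-p}e^{-cTn^{-12/T}}.\tag{18}$$
The upper bounds are attained by (2) and Algorithm 1.

Only one part of (18) is not yet proved: the lower bound for $p=3/2$ when $T>c_1L/\log L$, where $c_1$ is the constant of Theorem IV.1. In that range we use $E_{3/2}\ge E_2$. Taking $c\le c_1/2$ gives $Tn^{-c/T}\ge T/\sqrt L\ge\log T$, so the missing factor $\sqrt T$ is absorbed by enlarging $C$.

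Put $b=\log(1/\epsilon)$ and $\lambda=2+L/b$. Then $H=(L+b)/\log\lambda$ and $b/2\le(L+b)/\lambda\le b$.

*Upper bound.* By (18), $T\ge C(L/\epsilon)^{1/p}$ suffices. Alternatively, let $T\ge AH$ for a large constant $A$. Then $n^{-12/T}\ge\lambda^{-1/2}$. Since $\log\lambda\le\sqrt\lambda$, this gives $Tn^{-12/T}\ge Ab/2$. Also $H\ge L/\log(2+2L)$, so $CLT^{-p}\le1$ for large $n$. The right side of (18) is therefore at most $\epsilon$.

*Lower bound.* Let $1\le T\le\nu\min\{(L/\epsilon)^{1/p},H\}$ for a small constant $\nu$.

If $\epsilon\ge L^{-4}$, then $H\le4L/\log L$, so $Tn^{-c/T}\le1$. Hence $E_p(T)\ge ce^{-C}\nu^{-p}\epsilon>\epsilon$.

If $\epsilon<L^{-4}$, then $T\le2\nu(L+b)\le10\nu\epsilon^{-1/4}$, so $cLT^{-p}>\sqrt\epsilon$. It remains to bound the exponential factor.

- When $b\ge L$, we have $Tn^{-c/T}\le T\le4\nu b$.
- When $b<L$, we have $T\le2\nu L/\log\lambda$. Thus $n^{-c/T}\le1/\lambda$, and $Tn^{-c/T}\le2\nu b$.

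In both cases the exponential factor on the left of (18) is at least $\sqrt\epsilon$. Hence $E_p(T)>\epsilon$. $\blacksquare$
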